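# Sharp Size-Independent Bounds for Log-Linear Learning in Binary History-Dependent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium selection under log-linear learning is usually proved with a potential function or with resistance trees. Both methods presume an unchanging game, and the second loses accuracy as the population grows. This paper proves a bound that needs neither. We consider binary-action history-dependent games with bounded payoff gaps and fading memory. From payoff margins of the game we compute a *cascade cost* $C(S)$ for each group $S$ of agents. If $C(S)>0$, then at every temperature $\tau$ the long-run probability that all of $S$ play action 0 is at most $1/(1+e^{C(S)/\tau})$. The exponent is exactly the worst case among games with the given margins. In particular, in coordination games on exogenously changing directed networks, a common risk-dominant action is selected with a per-agent error bound that does not depend on the network or its size. We apply this to social distancing on changing contact networks, where a reference potential game need not exist.

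## I. Introduction

The payoff to a convention is rarely fixed. Contacts change, news arrives late, and habits form. In an epidemic, precautions alter the risk that prompted them. A prediction about which convention prevails should survive such effects, and it should apply to a large population at a positive level of noise.

For a fixed potential game, log-linear learning has an explicit Gibbs distribution [3]. This gives finite-temperature estimates on undirected networks [4], [5]. Without a potential, the standard tool is the resistance tree [6]. Pęski [7] showed that *generalized risk dominance*, a condition on pairs of action profiles, implies stochastic stability, and Newton [8] extended this to heterogeneous choice rules. These two results concern a stationary Markov chain, a fixed population and vanishing noise. Sandholm [9] treats small noise and large populations together, for well-mixed populations.

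Collins, Hines, Barboza and Brown [1] asked what survives when utilities depend on the history of play (see also [2]). They noted that resistance trees do not readily apply. Using a monotone coupling, they proved stochastic stability for *aligned* games, which dominate one fixed potential game at every history. This requirement excludes simple environments. As we show in Section IV, it fails for four agents who play a coordination game with rotating partners.

This paper gives a substitute for resistance trees that uses no reference game. We attach a system of *margins* to each binary-action history-dependent game with bounded payoff gaps. The cascade cost $C(S)$ is the least cost, measured by these margins, of turning agents to action 0 one at a time until the group $S$ is covered. For games with fading memory we prove the following.

1. If $C(S)>0$, the long-run probability that all of $S$ play 0 is at most $1/(1+e^{C(S)/\tau})$. This holds at every temperature, with no prefactor.
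2. For every system of margins and every group, some game attains this exponent. On the exponential scale, repetition and feedback do no more harm than one unlucky sequence of decisions.
3. If a history version of Pęski's condition holds with margin $\eta>0$, each agent plays 0 with long-run probability at most $1/(1+e^{\eta/\tau})$. This is the error rate of an isolated agent who prefers action 1 by $\eta$.

For the Ising model on a fixed undirected graph, the third statement follows from Griffiths' inequalities [4]. Here it extends to directed and changing networks with memory. From suitable initial conditions the upper bounds hold at all times, with no assumption on memory. We do not claim fast convergence from other initial conditions.

The proof compares two runs of the same game through an inequality for sequential binary choices. The inequality has the form of Maurey's property $(\tau)$ [10], and its one-step case is the two-point four functions theorem of Ahlswede and Daykin [11] (see also [12]). Its relatives for independent choices include the classical bounds on intersecting families [13] and Bobkov's isoperimetric inequality for the logistic law [14]. Cascades and their costs are familiar from threshold contagion [15], [16].

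## II. Model

### A. Game Formulation

We use the model of [1]. The agents are $N=\{1,\dots,n\}$, the action profiles are $A=\{0,1\}^n$, and $\mathcal A_T$ is the set of histories $\alpha=(\alpha^1,\dots,\alpha^T)$ of $T$ profiles. Profiles and histories are ordered coordinatewise. A *history-dependent game* $g$ assigns a utility function $U_i^\alpha:A\to\mathbb R$ to each agent and history. Only the *gaps*

$$\Delta_i(\alpha)=U_i^\alpha(1,\alpha^T_{-i})-U_i^\alpha(0,\alpha^T_{-i})$$

matter below. A history determines its length, so gaps may also depend on the date.

Throughout, we assume $|\Delta_i(\alpha)|\le B$ for some finite $B$. The value of $B$ enters none of the stated bounds. Let $v_m$ be the supremum of $|\Delta_i(\alpha)-\Delta_i(\bar\alpha)|$ over all $i$, all $T$, and all $\alpha,\bar\alpha\in\mathcal A_T$ that agree at the dates $t>T-m$. The game has *fading memory* if $v_m\to0$. No rate is required.

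The *overlap* of $\alpha,\bar\alpha\in\mathcal A_T$ is

$$O(\alpha,\bar\alpha)=\{j\in N:\ \alpha^t_j=\bar\alpha^t_j=0\text{ for some }t\le T\}.$$

**Definition 1.** A *system of margins* is a family $h=(h_i)_{i\in N}$ of functions $h_i:2^N\to\mathbb R$, each nonincreasing under inclusion. A game *has margins* $h$ if

$$\Delta_i(\alpha)+\Delta_i(\bar\alpha)\ \ge\ 2h_i\big(O(\alpha,\bar\alpha)\big)\tag{1}$$

for all $i$, $T$ and $\alpha,\bar\alpha\in\mathcal A_T$.

Every game has margins: take $2h_i(S)$ to be the infimum of the left side of (1) over pairs whose overlap lies in $S$. For a static game and this choice, positivity of all $h_i(\emptyset)$ is the strict form of Pęski's cardinal generalized risk dominance [7].

The margin $h_i(\emptyset)$ tolerates arbitrarily strong reinforcement of past play. Suppose the environment adds to $\Delta_i$ a bounded term $\Phi_i(\alpha)$ that is nondecreasing and changes sign when the labels 0 and 1 are exchanged. Empty overlap means that $\bar\alpha$ dominates the relabeled $\alpha$. Hence $\Phi_i(\alpha)+\Phi_i(\bar\alpha)\ge0$, and $h_i(\emptyset)$ is preserved.

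**Definition 2.** A *cascade* is a possibly empty list $(j_1,\dots,j_k)$ of distinct agents. Writing $x^+=\max(x,0)$, its cost is

$$\sum_{r=1}^k h_{j_r}\big(\{j_1,\dots,j_{r-1}\}\big)^+ .$$

The *cascade cost* $C(S)$ is the least cost of a cascade that contains every member of $S$. For nonempty $E\subseteq A$, let

$$R(E)=\min_{a,\bar a\in E}C\big(\{j:a_j=\bar a_j=0\}\big).$$

The function $C$ is nondecreasing. For the event $E_S=\{a:a_j=0\text{ for all }j\in S\}$ we therefore have $R(E_S)=C(S)$.

### B. Learning in Games

Fix a temperature $\tau>0$ and write

$$\psi(x)=\frac1{1+e^{x/\tau}}.$$

Let $s(t)$ be the profile at date $t$, and let $s^{\le t}$ be the history up to that date. The profile $s(1)$ has law $\pi$. Independently of it, draw independent revisers $i_1,i_2,\dots$, uniform on $N$, and independent shocks $u_1,u_2,\dots$, uniform on $[0,1]$. Under *log-linear learning*, $s(t+1)$ agrees with $s(t)$ outside coordinate $i_t$, and

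$$s_{i_t}(t+1)=1\iff u_t\ge\psi\big(\Delta_{i_t}(s^{\le t})\big).\tag{2}$$

The all-ones profile $\vec1$ is *strictly stochastically stable* if $\lim_{\tau\to0}\liminf_{t\to\infty}\Pr(s(t)=\vec1)=1$ for every $\pi$.

Given margins $h$, let $\pi_h$ be the product law under which agent $i$ plays 0 with probability $\psi(h_i(\emptyset))$.

## III. Main Contribution

**Theorem 1.** *Let $g$ have bounded gaps and margins $h$. Let $\tau>0$, and let $E\subseteq A$ be nonempty with $R(E)>0$.*

*(a) If $\pi$ is a product law with $\pi(a_i=0)\le\psi(h_i(\emptyset))$ for all $i$, then $\Pr(s(t)\in E)\le\psi(R(E))$ for every $t$.*

*(b) If $g$ has fading memory, then for every $\pi$,*

$$\limsup_{t\to\infty}\Pr(s(t)\in E)\le\frac1{1+e^{R(E)/\tau}}.\tag{3}$$

*In this case (3) also holds for play in any game whose gaps are at least those of $g$ on all sufficiently long histories.*

**Theorem 2.** *For every system of margins $h$ and every nonempty $S\subseteq N$, there is a game with bounded gaps, fading memory and margins $h$ such that, for all $\pi$ and $\tau$,*

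$$\limsup_{t\to\infty}\Pr(s(t)\in E_S)\ge(2n)^{-n}e^{-C(S)/\tau}.\tag{4}$$

Thus $C(S)$ is the exact worst-case exponent as $\tau\to0$.

The two theorems also determine which agents are protected by given margins. Starting from the empty set, repeatedly add an agent whose margin at the current set is nonpositive, and call the final set $Z$. If $i\in Z$, then $C(\{i\})=0$. If $i\notin Z$, then in any cascade containing $i$, the first agent $j$ outside $Z$ costs at least $h_j(Z)>0$. So agent $i$ plays 1 in the long-run, small-noise limit of every fading-memory game with margins $h$ if and only if $i\notin Z$.

**Corollary 1.** *In the setting of Theorem 1(b), suppose that $h_i(\emptyset)\ge\eta>0$ for all $i$. Then for every $i$, $\pi$ and $\tau$,*

$$\limsup_{t\to\infty}\Pr(s_i(t)=0)\le\psi(\eta),\qquad \liminf_{t\to\infty}\Pr(s(t)=\vec1)\ge(1-\psi(\eta))^n.\tag{5}$$

*In particular, $\vec1$ is strictly stochastically stable.*

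*Suppose also that $h_i(S)\ge\eta-w|S|$ for some $w>0$ and all $i,S$. Then in any fixed group of agents, the probability that those playing 0 outnumber those playing 1 by at least $\eta/w$ has limit superior at most $\exp(-\eta^2/(2w\tau))$.*

Both bounds in (5) are equalities for isolated agents with $\Delta_i\equiv\eta$.

The proofs rest on the next lemma, which is established in Section V.

**Lemma 1.** *Let $g$ have margins $h$, let $\pi=\pi_h$, and let $R(E)>0$. Then for every $t$ and every sequence of revisers,*

$$\Pr\big(s(t)\in E\mid i_1,\dots,i_{t-1}\big)\le\psi(R(E)).$$

To handle other initial conditions, let $g^m$, for $m\in\mathbb N\cup\{\infty\}$, be the game with gaps

$$\Delta^m_i(\alpha)=\min\{\Delta_i(\xi):\ \xi\in\mathcal A_T,\ \xi^t\ge\alpha^t\text{ for all dates }t>T-m\}.\tag{6}$$

These gaps are nondecreasing in $\alpha$ and bounded by $B$ in absolute value.

**Lemma 2.** *If $g$ has margins $h$, then $g^\infty$ has margins $h$, and $g^m$ has margins $h-v_m/2$ for finite $m$.*

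*Let $z$ be play in $g^m$. Let $s$ be any $A$-valued process with the same revisers in which, for all $t\ge t_0$, the reviser chooses 1 whenever $u_t\ge\psi(\Delta_{i_t}(s^{\le t}))$.*

1. *If $m=\infty$, $t_0=1$ and $z(1)\le s(1)$, then $z(t)\le s(t)$ for all $t$.*
2. *If $m<\infty$, then $\Pr(z(t)\le s(t))\to1$, whatever the initial profiles.*

*Proof.* Let $\xi,\bar\xi$ attain (6) for $\alpha,\bar\alpha$. Form $\xi'$ from $\xi$ by replacing the profiles at dates $t\le T-m$ with $\vec1$. Then $O(\xi',\bar\xi)\subseteq O(\alpha,\bar\alpha)$. For finite $m$, (1) gives

$$\Delta_i(\xi)+\Delta_i(\bar\xi)\ge\Delta_i(\xi')+\Delta_i(\bar\xi)-v_m\ge2h_i(O(\alpha,\bar\alpha))-v_m .$$

For $m=\infty$ we have $\xi'=\xi$, and nothing is lost.

Suppose that $t\ge t_0$ and that $z(t')\le s(t')$ at all dates $t-m<t'\le t$. Then $\Delta^m_i(z^{\le t})\le\Delta_i(s^{\le t})$ by (6). Since $\psi$ is decreasing, $z(t+1)\le s(t+1)$. By induction the order persists forever, which proves claim 1.

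For claim 2, divide the revisions from $t_0$ onward into blocks of length $n+m$. Call a block *good* if its first $n$ revisers are $1,\dots,n$ and all its shocks are at least $\psi(-B)$. Blocks are good independently, each with the same positive probability. After a good block, the last $m$ profiles of both processes equal $\vec1$, so the order persists from then on. ∎

*Proof of Theorem 1.* Adding to $E$ all profiles below its members does not change $R(E)$, because $C$ is nondecreasing. We may therefore assume that $E$ is a lower set.

For (a), start $g^\infty$ from $\pi_h$, coupled so that $z(1)\le s(1)$. Lemmas 2 and 1 give

$$\Pr(s(t)\in E)\le\Pr(z(t)\in E)\le\psi(R(E)).$$

For (b), start $g^m$ from $\pi_{h-v_m/2}$. Lowering all margins by $v_m/2$ lowers $R(E)$ by at most $nv_m/2$. For large $m$, the same lemmas give

$$\limsup_{t\to\infty}\Pr(s(t)\in E)\le\psi\big(R(E)-nv_m/2\big).$$

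Let $m\to\infty$. The hypothesis of Lemma 2 also holds for play in a game whose gaps are eventually at least those of $g$, which proves the last assertion. ∎

*Proof of Theorem 2.* Take a cascade $(j_1,\dots,j_k)$ that contains $S$ and has cost $C(S)$. Put $J_r=\{j_1,\dots,j_{r-1}\}$ and $H=\max_{i,S'}|h_i(S')|$. For $T\equiv r\pmod k$ with $1\le r\le k$, define

$$\Delta_i(\alpha)=\begin{cases}h_i(J_r)&\text{if }\alpha^T_j=0\text{ for all }j\in J_r,\\ 3H&\text{otherwise.}\end{cases}$$

Here $v_1=0$. If $\alpha$ and $\bar\alpha$ both fall in the first case, then $J_r\subseteq O(\alpha,\bar\alpha)$ and (1) holds. Otherwise their gaps sum to at least $2H$, and (1) holds again.

Start at any date $T\equiv1\pmod k$, after any history. The probability that the next revisers are $j_1,\dots,j_k$ and that all of them choose 0 is

$$n^{-k}\prod_{r=1}^k\psi\big(h_{j_r}(J_r)\big).$$

On this event $s(T+k)\in E_S$. Since $\psi(x)\ge\frac12e^{-x^+/\tau}$, we obtain (4). ∎

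*Proof of Corollary 1.* The first agent in any nonempty cascade costs at least $\eta$. Hence $C(\{i\})\ge\eta$, and (3) gives the first bound.

For the second, take $z$ as in the proof of Theorem 1(b), with $v_m<2\eta$. Given the revisers, each $z_i(t)$ is a nondecreasing function of the initial actions and the shocks, which are independent. Increasing events of independent variables are positively correlated [17]. With Lemma 1, this gives

$$\Pr(z(t)=\vec1)\ge\big(1-\psi(\eta-v_m/2)\big)^n.$$

Apply Lemma 2 and let $m\to\infty$.

Finally, two profiles in which 0 leads by at least $\eta/w$ within a fixed group have at least $\eta/w$ common zeros. If this event $E$ is nonempty, then

$$R(E)\ge\sum_{r\ge0}(\eta-rw)^+\ge\int_0^{\eta/w}(\eta-xw)\,dx=\frac{\eta^2}{2w}.$$

Now use (3) and $\psi(x)\le e^{-x/\tau}$. ∎

**Remark 1 (persistent memory).** If $v=\lim v_m>0$, the same proof gives (3) for the margins $h-v/2$. This loss can occur. A single agent with $\Delta(\alpha)=\eta+\frac v2(2\alpha^1-1)$ has margin $\eta$ at the empty set. If she starts at 0, her gap is $\eta-v/2$ forever.

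**Remark 2 (more actions).** Suppose each agent has a target action and between 1 and $K$ others. Read "0" as any other action, and $\Delta_i$ as the advantage of the target over the best alternative. Logit choice picks the target with probability at least $1-\psi(\Delta_i-\tau\log K)$. Minimizing $\Delta_i$ over the histories with a given 0/1 pattern gives a binary game with the same margins and no larger $v_m$. By Lemma 2, Theorem 1 then holds with margins $h-\tau\log K$.

We can also determine which symmetric noise laws give selection uniformly over games. Let $F$ be a continuous, strictly increasing distribution function with $F(-x)=1-F(x)$. Suppose that the reviser chooses 1 with probability $F(\Delta_i/\tau)$. Put

$$L=\log\frac F{1-F},\qquad\lambda(\zeta)=\inf_{x\in\mathbb R}\big[L(x+\zeta)-L(x-\zeta)\big].$$

**Proposition 1.** *Fix $\eta,\tau>0$ and let $\zeta=\eta/\tau$. Let $p_F$ be the supremum of $\limsup_t\Pr(s_i(t)=0)$ over all populations, agents, initial laws, and fading-memory games with $\min_jh_j(\emptyset)\ge\eta$. Then*

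$$\frac1{1+e^{\lambda(\zeta)}}\le p_F\le\frac1{1+e^{\lambda(\zeta)/2}}.$$

*Hence $p_F\to0$ as $\tau\to0$ if and only if $\lambda(\zeta)\to\infty$ as $\zeta\to\infty$.*

*Proof.* The process is log-linear learning at temperature 1 with gaps $L(\Delta_i/\tau)$. These gaps are bounded, and they have fading memory by uniform continuity. On a pair with empty overlap they sum to at least $L(y)-L(y-2\zeta)$, where $y=\Delta_i(\alpha)/\tau$. The minimum of this expression over $|y|\le B/\tau$ is positive and at least $\lambda(\zeta)$. Corollary 1 gives the upper bound.

For the lower bound, take one agent with $\Delta(\alpha)=\eta+\tau x(2\alpha^T-1)$, where $x\ge0$. She has margin $\eta$ at the empty set. Her stationary odds of playing 1 are

$$\frac{F(\zeta-x)}{F(-\zeta-x)}\le\frac{F(\zeta-x)}{F(-\zeta-x)}\cdot\frac{F(x+\zeta)}{F(x-\zeta)}=e^{L(x+\zeta)-L(x-\zeta)}.$$

The exponent is even in $x$, so its infimum over $x\ge0$ is $\lambda(\zeta)$. ∎

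Gaussian noise meets this criterion, since $L'$ is then bounded away from zero. Cauchy noise fails it, since then $\lambda\equiv0$.

## IV. Network and Social Distancing Examples

### A. Changing Networks with Memory

Suppose that on all sufficiently long histories,

$$\Delta_i(\alpha)\ge b_i+\sum_{j\in N}\sum_{t\le T}w_{ij}(T,t)\,(2\alpha_j^t-1).\tag{7}$$

The weight $w_{ij}(T,t)\ge0$ is the attention that $i$ pays at date $T$ to the action of $j$ at date $t$. The weights do not depend on play, and they need not be symmetric. Assume that for all $i,j$,

$$\sup_T\sum_{t\le T}w_{ij}(T,t)\le W_{ij}<\infty,\qquad\lim_{m\to\infty}\sup_T\sum_{t\le T-m}w_{ij}(T,t)=0.\tag{8}$$

This covers graphical coordination games. A link that pays $\theta_1$ for agreement on 1, pays $\theta_0\ge0$ for agreement on 0, and pays nothing otherwise contributes

$$\tfrac12(\theta_1-\theta_0)+\tfrac12(\theta_1+\theta_0)(2a_j-1)$$

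to the gap. The constant term is positive exactly when action 1 is strictly risk dominant.

**Proposition 2.** *Under (7) and (8), the conclusion of Theorem 1(b) holds with*

$$h_i(S)=b_i-\sum_{j\in S}W_{ij}.$$

*If $\eta=\min_ib_i>0$, the conclusions of Corollary 1 hold for any positive $w\ge\max_{i,j}W_{ij}$. For all $b$, $W$ and nonempty $S$, some game in this class satisfies (4).*

*Proof.* Take the game whose gaps equal the right side of (7). By (8), it has bounded gaps and fading memory. The quantity $(2\alpha^t_j-1)+(2\bar\alpha^t_j-1)$ is at least $-2$, and it is nonnegative unless $j\in O(\alpha,\bar\alpha)$. So this game has margins $h$, and the upper bounds follow.

For (4), use the cascade from the proof of Theorem 2. At dates $T\equiv r\pmod k$, set $w_{ij}(T,T)=W_{ij}$ for $j\in J_r$, and set all other weights to zero. Take equality in (7). The gap is $h_i(J_r)$ when all of $J_r$ play 0, so the same calculation applies. ∎

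### B. Social Distancing

We now let contacts change in the epidemic model of [1]. The infected fraction obeys

$$\dot I=I\big(\beta(t)(1-I)-\gamma\big),$$

where $\gamma>0$. The infection rate $\beta(t)$ is the population average of $\beta_1$, for agents taking precautions (action 1), and $\beta_0$, for the others. Here $0<\beta_1<\beta_0$.

At date $T$, agent $i$ observes a set $\mathcal N_i(T)$ of other agents. These sets are arbitrary but do not depend on play. For a fixed $q\in(0,1]$, her gap is

$$\Delta_i(\alpha)=\sum_{j\in\mathcal N_i(T)}\Big[(q+I(T))\,\alpha_j^T-(1-\alpha_j^T)\Big].$$

**Proposition 3.** *Suppose that $I(0)\in(0,1]$, that $q>\gamma/\beta_1$, and that $|\mathcal N_i(T)|\ge d\ge1$ for all $i$ and $T$. Then (5) holds for every $n$, $\pi$ and $\tau$, with $\eta=\frac d2(q-\gamma/\beta_1)$.*

*Proof.* Since $q\le1$, we have $\beta_1>\gamma$. Along every history, $I$ is at least the solution with $\beta\equiv\beta_1$, which converges to $1-\gamma/\beta_1$. Fix $\theta$ with $1<\theta<1+q-\gamma/\beta_1$. Then $q+I(T)\ge\theta$ on all sufficiently long histories.

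So (7) holds with $b_i=d(\theta-1)/2$ and with weight $(\theta+1)/2$ on the current action of each current neighbor. Apply Proposition 2 and let $\theta$ increase to its upper limit. ∎

The threshold differs from the one printed in [1, Prop. 2], where $\gamma/\beta_1$ appears in place of the limiting lower bound $1-\gamma/\beta_1$ on $I$.

Alignment cannot give this result. Let four agents cycle through their three perfect matchings. The gap of a reference game at any profile must be at most the true gap at every history ending in that profile. It is therefore at most $-1$ whenever some other agent plays 0, and at most 2 otherwise. Switching the four agents to 1 in turn changes any reference potential by at most $-3+2<0$. Hence $\vec1$ cannot maximize it.

## V. Proof of Lemma 1

### A. Notation for Sequential Choices

Let $P$ and $Q$ be probability measures with full support on $\{0,1\}^M$. Define the conditional log-odds

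$$\ell_r(x)=\log\frac{P(x_r=1\mid x_1,\dots,x_{r-1})}{P(x_r=0\mid x_1,\dots,x_{r-1})},$$

and define $\ell'_r$ from $Q$ in the same way. For $0\le k\le M$, let

$$c_k(x,y)=\sum_{r\le k:\ x_r=y_r=0}\big(\ell_r(x)+\ell'_r(y)\big)^+ .\tag{9}$$

This quantity is nonnegative and depends only on the first $k$ coordinates of $x$ and $y$. We assume no monotonicity or independence.

### B. The One-Step Inequality

After relabeling one coordinate, the next lemma is a case of the four functions theorem [11]. We include its proof.

**Lemma 3.** *Let $p,p'\in(0,1)$ and $\kappa=\dfrac{pp'}{(1-p)(1-p')}$. Suppose that positive numbers $f_0,f_1,f'_0,f'_1$ satisfy*

$$f_0f'_1\le1,\qquad f_1f'_0\le1,\qquad f_1f'_1\le1,\qquad f_0f'_0\le\max(1,1/\kappa).$$

*Then $\big(pf_0+(1-p)f_1\big)\big(p'f'_0+(1-p')f'_1\big)\le1$.*

*Proof.* Put $\mu=f_0f'_0$. If $\mu\le1$, the left side is an average of four numbers that are each at most 1.

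Otherwise $1<\mu\le1/\kappa$, and $f_1f'_1=(f_1f'_0)(f_0f'_1)/\mu\le1/\mu$. The left side is then at most

$$p(1-p')+(1-p)p'+(1-p)(1-p')\Big(\frac1\mu+\kappa\mu\Big).$$

We have

$$1+\kappa-\frac1\mu-\kappa\mu=\frac{(\mu-1)(1-\kappa\mu)}\mu\ge0 .$$

Replacing $1/\mu+\kappa\mu$ by $1+\kappa$ makes the preceding sum equal to 1. ∎

### C. An Inequality over Histories

Lemma 3 loses no constant, so it can be applied once for every decision in a history.

**Theorem 3.** *Let $f,f'$ be positive functions on $\{0,1\}^M$ such that $f(x)f'(y)\le e^{c_M(x,y)}$ for all $x,y$. Then*

$$\mathbb E_P[f]\ \mathbb E_Q[f']\le1 .$$

*In particular, suppose that $P=Q$ and that $c_M(x,y)\ge2\rho>0$ for all $x,y$ in a set $\mathcal E$. Then $P(\mathcal E)\le1/(1+e^\rho)$.*

*Proof.* Let $G_k(x)=\mathbb E_P[f\mid x_1,\dots,x_k]$ and $G'_k(y)=\mathbb E_Q[f'\mid y_1,\dots,y_k]$. We show by downward induction on $k$ that

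$$G_k(x)\,G'_k(y)\le e^{c_k(x,y)}\quad\text{for all }x,y.\tag{10}$$

For $k=M$ this is the hypothesis.

Assume (10) for some $k\ge1$, and fix prefixes $x,y$ of length $k-1$. For $a\in\{0,1\}$, put

$$f_a=e^{-c_{k-1}(x,y)}G_k(x,a),\qquad f'_a=G'_k(y,a).$$

Let $p$ and $p'$ be the conditional probabilities, under $P$ and $Q$, that the next coordinate is 0. Then $1/\kappa=e^{\ell_k(x)+\ell'_k(y)}$. By (9), the four instances of (10) that extend these prefixes are exactly the hypotheses of Lemma 3. Its conclusion is (10) for $k-1$. The case $k=0$ is the first assertion.

For the second, let $f=f'$ equal $e^\rho$ on $\mathcal E$ and $e^{-\rho}$ elsewhere. Then $f(x)f(y)\le1$ unless both points lie in $\mathcal E$, so the hypothesis holds. Hence $\mathbb E_P[f]\le1$, which rearranges to

$$P(\mathcal E)\le\frac{1-e^{-\rho}}{e^\rho-e^{-\rho}}=\frac1{1+e^\rho}.\qquad∎$$

*Proof of Lemma 1.* Fix the revisers and put $M=n+t-1$. Encode play by $x\in\{0,1\}^M$, listing the $n$ initial actions and then the $t-1$ choices of the revisers. Decision $r$ belongs to agent $j(r)$, where $j(r)=r$ for $r\le n$ and $j(r)=i_{r-n}$ for $r>n$.

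Let $\alpha(x)$ be the resulting history, and let $P=Q$ be the law of $x$. This law has full support, and

$$\tau\ell_r(x)=\begin{cases}h_r(\emptyset),&r\le n,\\ \Delta_{j(r)}\big(\alpha(x)^{\le r-n}\big),&r>n.\end{cases}$$

For two sequences $x,y$, let

$$O_r=\{j(r'):\ r'<r,\ x_{r'}=y_{r'}=0\}.$$

An agent's action at any date is her latest decision. The revisers are fixed, so that decision has the same index in $x$ and in $y$. For $r>n$, the overlap of $\alpha(x)^{\le r-n}$ and $\alpha(y)^{\le r-n}$ is therefore $O_r$. It follows that

$$\tau\big(\ell_r(x)+\ell_r(y)\big)\ge2h_{j(r)}(O_r)\qquad(1\le r\le M).\tag{11}$$

For $r>n$ this is (1). For $r\le n$ it holds because $h_r$ is nonincreasing.

List the agents of $O_{M+1}$ in the order of their first decision that equals 0 in both sequences. This list is a cascade. If $r$ is that first decision for some agent, then $O_r$ is the set of her predecessors in the list. Keeping only these terms in (9) and using (11), we get

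$$c_M(x,y)\ge\frac2\tau\,C(O_{M+1}).$$

Let $\mathcal E$ be the set of sequences whose final profile lies in $E$. If $x,y\in\mathcal E$, then $O_{M+1}$ contains the common zeros of two members of $E$, so $C(O_{M+1})\ge R(E)$. Theorem 3 with $\rho=R(E)/\tau$ gives $P(\mathcal E)\le\psi(R(E))$. ∎

**Remark 3.** Aligned games may have negative margins, so Corollary 1 does not contain the theorem of [1]. However, Theorem 3 implies the comparison lemma on which that theorem rests.

Fix the initial profile and the revisers. Let $P$ be the law of the choices in an aligned game. Let $Q$ be the law of the choices in its reference game, with gaps lowered by $\delta>0$ and with the labels then exchanged. By alignment, the first common zero costs at least $\delta/\tau$. Such a zero occurs whenever the aligned game ends outside $\vec1$ and the lowered reference game ends at $\vec1$.

Call the probabilities of these two events $p$ and $p'$. Apply Theorem 3 to the functions equal to $e^{\delta/(2\tau)}$ on the respective events and to $e^{-\delta/(2\tau)}$ off them. Jensen's inequality gives $p+p'\le1$. Letting $\delta\to0$ and averaging yields [1, Lemma 1].

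## References

[1] B. C. Collins, L. Hines, G. Barboza, and P. N. Brown, "Robust stochastic stability in dynamic and reactive environments," arXiv:2103.13475, 2021.

[2] B. C. Collins, S. Xu, and P. N. Brown, "A coupling approach to analyzing games with dynamic environments," arXiv:2207.06504, 2022.

[3] L. E. Blume, "The statistical mechanics of strategic interaction," *Games Econ. Behav.*, vol. 5, pp. 387–424, 1993.

[4] R. B. Griffiths, "Correlations in Ising ferromagnets. II. External magnetic fields," *J. Math. Phys.*, vol. 8, pp. 484–489, 1967.

[5] Z. Wang, E. Akyol, and M. M. Vasconcelos, "Learning to coordinate over networks with bounded rationality," arXiv:2604.07751, 2026.

[6] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, pp. 57–84, 1993.

[7] M. Pęski, "Generalized risk-dominance and asymmetric dynamics," *J. Econ. Theory*, vol. 145, pp. 216–248, 2010.

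[8] J. Newton, "Conventions under heterogeneous behavioural rules," *Rev. Econ. Stud.*, vol. 88, pp. 2094–2118, 2021.

[9] W. H. Sandholm, "Orders of limits for stationary distributions, stochastic dominance, and stochastic stability," *Theor. Econ.*, vol. 5, pp. 1–26, 2010.

[10] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, pp. 188–197, 1991.

[11] R. Ahlswede and D. E. Daykin, "An inequality for the weights of two families of sets, their unions and intersections," *Z. Wahrsch. Verw. Gebiete*, vol. 43, pp. 183–185, 1978.

[12] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, "Transport proofs of some discrete variants of the Prékopa–Leindler inequality," arXiv:1905.04038, 2019.

[13] P. Frankl, "The shifting technique in extremal set theory," in *Surveys in Combinatorics 1987*, Cambridge Univ. Press, 1987, pp. 81–110.

[14] S. G. Bobkov, "Extremal properties of half-spaces for log-concave distributions," *Ann. Probab.*, vol. 24, pp. 35–48, 1996.

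[15] S. Morris, "Contagion," *Rev. Econ. Stud.*, vol. 67, pp. 57–78, 2000.

[16] D. Günneç, S. Raghavan, and R. Zhang, "Least-cost influence maximization on social networks," *INFORMS J. Comput.*, vol. 32, pp. 289–302, 2020.

[17] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 13–20, 1960.
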